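# Generalized Sobolev Transport on Graphs with Cycles: The Sharp Exponent for the Univariate Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Nguyen and Fukumizu (2024) reduced the generalized Sobolev transport (GST) to a univariate optimization problem, under a uniqueness assumption on shortest paths that holds only on trees. We extend their formula to every finite graph and every $N$-function $\Phi$, and we determine how much accuracy such an extension must lose. The formula keeps the function $\Phi$, the reference measure, and a flux that is linear in the input measures. On graphs with $n$ nodes, its optimal distortion is $n^{\frac12(1/p-1/q)+o(1)}$, where $p\le q$ are the growth indices of $\Phi$. For every $\Phi$, we identify this distortion up to a factor $O(\log n)$ in each direction. For $e^t-t-1$ and $e^{t^2}-1$, the two $N$-functions in the original experiments, the optimal distortion is $\Theta(n^{1/4})$. For these functions, the exponent $1/4$ cannot be lowered even with arbitrary weights and polynomially many nonlinear features.

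## 1. Introduction

Sobolev transport (Le et al., 2022) compares probability measures on a graph by testing them against critic functions with a derivative in the unit ball of a Lebesgue space. Le, Nguyen and Fukumizu (2024) replaced that ball by an Orlicz ball and obtained the generalized Sobolev transport $\mathcal{GS}_\Phi$. Their main result (Theorem 3.3) is the identity

$$
\mathcal{GS}_\Phi(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\int_{\mathbb G}\Phi(k|h|)\,d\omega\Big),\qquad h(x)=\mu(\Lambda(x))-\nu(\Lambda(x)). \tag{1}
$$

Here $\Lambda(x)$ consists of the points whose shortest path from a root $z_0$ passes through $x$. Thus one applies a precomputed linear map to $\mu-\nu$ and then minimizes over one scalar.

Identity (1) assumes that every point of the graph has a unique shortest path from $z_0$. The later versions for unbalanced measures and for the full Sobolev norm also rely on unique shortest paths from a root (Le et al., 2025a,b). This assumption excludes cycles. When cycles are present, the right side of (1) can exceed the left side by a factor of order $n$ (Remark 2.1). We ask how accurate the formula becomes when $h$ is the best linear flux of $\mu-\nu$.

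For $\Phi(t)=t^p$, oblivious routing gives a factor $O(\log n)$ (Englert and Räcke, 2009; Goranci et al., 2026). For general $\Phi$, the projection theorem of Kadec and Snobar (1971) gives $O(\sqrt n)$. For the two exponential functions above, one can also compare the Orlicz norm with a weighted $\ell_4$ norm and apply the routing results. This gives $O(|E|^{1/4}\log n)$, which is no better than $\sqrt n$ on dense graphs. We know of no earlier superlogarithmic lower bound.

**Contribution.** We obtain three results.

- We extend (1) to all graphs. The distortion is controlled by the smaller of the number of nodes and the number of independent cycles, and it equals $1$ on trees (Theorem 3.2).
- For every $N$-function, we prove a lower bound that matches up to logarithmic factors (Theorem 4.1). For several standard $N$-functions it matches up to a constant. In particular, the logarithmic guarantee for $L^p$ fails in Orlicz geometry.
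- For the two exponential functions, we show that changing the weights or using nonlinear features does not improve the exponent (Theorem 4.3).

**Organization.** Notation and background are in §2. The extended formula is in §3, its optimality is in §4, and §5 concludes. Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Graph and functions on graph

**Graph.** Let $\mathbb G=(V,E)$ be a finite connected graph with $n\ge2$ nodes. Each edge is an arc with a fixed orientation, and $\mathbb G$ also denotes the union of these arcs. Loops and parallel edges are allowed, so points of degree two need not be counted as nodes. Put

$$c=|E|-n+1,\qquad r=\min\{n-1,c\}.$$

Then $r=0$ exactly when $\mathbb G$ is a tree.

The reference measure $\omega$ is finite and nonatomic, with $w_e:=\omega(e)>0$. The length measure is the main example. We identify $\mathbb R^E$ with the functions that are constant on each edge. The space $Z\subset\mathbb R^E$ of *circulations* consists of the vectors with zero net flow at every node. It has dimension $c$.

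**Orlicz norms.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ for which $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its complementary function is $\Psi(s)=\sup_{t\ge0}(st-\Phi(t))$. The Luxemburg norm is

$$\|h\|_{L_\Phi}=\inf\Big\{t>0:\int\Phi(|h|/t)\,d\omega\le1\Big\}.$$

The Orlicz norm is the dual norm of $\|\cdot\|_{L_\Psi}$. It satisfies (Rao and Ren, 1991, Chapter III)

$$
\|h\|_\Phi=\sup_{\int\Psi(|g|)d\omega\le1}\int gh\,d\omega=\inf_{k>0}\frac1k\Big(1+\int\Phi(k|h|)\,d\omega\Big),\qquad \|h\|_{L_\Phi}\le\|h\|_\Phi\le2\|h\|_{L_\Phi}. \tag{2}
$$

### 2.2. Generalized Sobolev transport

A *critic* is a continuous function $f$ on $\mathbb G$ with a derivative $f'\in L_\Psi(\mathbb G,\omega)$. This means that $f(y)-f(x)=\int_{[x,y]}f'\,d\omega$ on every positively oriented subarc $[x,y]$ of an edge. For a finite signed measure $\sigma$ of total mass zero, set

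$$\mathcal{GS}_\Phi(\sigma)=\sup\Big\{\Big|\int f\,d\sigma\Big|:\ f\text{ is a critic},\ \|f'\|_{L_\Psi}\le1\Big\},$$

and write $\mathcal{GS}_\Phi(\mu,\nu)=\mathcal{GS}_\Phi(\mu-\nu)$. No root is needed. Under the uniqueness assumption, this is Definition 3.2 of Le et al. (2024).

**Remark 2.1 (The uniqueness assumption).** If the shortest paths from $z_0$ to the nodes are unique, they form a spanning tree. Every edge outside this tree has an interior point at which the routes through its two ends have equal length. Hence uniqueness at all points forces $\mathbb G$ to be a tree.

If uniqueness is required only at nodes, then for measures on $V$ the right side of (1) is the GST of that spanning tree. It can be much larger than the GST of $\mathbb G$. Take the complete graph with all lengths $w$, $\sigma=\delta_u-\delta_{z_0}$, and $\Phi(t)=e^t-t-1$. The tree value is at least $1/\Phi^{-1}(1/w)$. Splitting the mass over the $n-1$ paths with at most two edges gives

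$$\mathcal{GS}_\Phi(\sigma)\le \frac{2}{(n-1)\,\Phi^{-1}\big(1/((2n-3)w)\big)}.$$

The ratio of these two bounds tends to $(n-1)/2$ as $w\to0$.

### 2.3. Growth of an $N$-function

Write $\varphi=\Phi^{-1}$ and $M(u)=\sup_{s>0}\varphi(us)/\varphi(s)$. Since $\varphi$ is concave and increasing, $\min(1,u)\le M(u)\le\max(1,u)$. The function $M$ is submultiplicative, so the limits

$$\frac1{p_\Phi}=\lim_{u\to\infty}\frac{\ln M(u)}{\ln u},\qquad \frac1{q_\Phi}=\lim_{u\to0}\frac{\ln M(u)}{\ln u}$$

exist. They define the Matuszewska–Orlicz indices $1\le p_\Phi\le q_\Phi\le\infty$. We put

$$\theta_\Phi=\frac12\Big(\frac1{p_\Phi}-\frac1{q_\Phi}\Big).$$

We also need a finer quantity. For $r\ge1$, let $\mathcal N_r=\{1,2,4,\dots\}\cap[1,r]$ and

$$
R_\Phi(r)=\max\Big(\prod_{j=1}^kM(N_j/N_{j+1})\Big)^{1/k}. \tag{3}
$$

The maximum is over $k\ge1$ and distinct $N_1,\dots,N_k\in\mathcal N_r$, with $N_{k+1}=N_1$. The quantity $R_\Phi(r)$ is at least $1$ and is nondecreasing in $r$. It equals $1$ when $\Phi$ is a power.

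### 2.4. Localization of electrical flows

For resistances $\rho\in(0,\infty)^E$, viewed as a diagonal matrix, let $\Pi_Z$ be the Euclidean orthogonal projection onto $\rho^{1/2}Z$. Then $I-\Pi_Z$ is the symmetrized transfer-current matrix. We write $|A|$ for the entrywise absolute value of a matrix $A$.

We use the following theorem of Gurel-Gurevich, Nachmias and Sachdeva (2026), as stated in Goranci et al. (2026, Lemma 3). On every connected simple graph with $n\ge2$ nodes, and for all positive resistances,

$$\big\||I-\Pi_Z|\big\|_{2\to2}\le2\ln n. \tag{4}$$

The earlier bound $O(\log^2n)$ of Schild, Rao and Srivastava (2018) would change only the logarithmic terms in our results.

## 3. The Univariate Formula on an Arbitrary Graph

A bounded Borel function $h$ is a *flux* of $\sigma$ if $\int f\,d\sigma=\int f'h\,d\omega$ for every critic $f$. We start from the Orlicz form of the classical duality between potentials and flows (Beckmann, 1952).

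**Proposition 3.1 (Flux formulation).** *Every $\sigma$ has a flux $h^0$ that depends linearly on $\sigma$ and lies in $\mathbb R^E$ when $\sigma$ is supported on $V$. Up to null sets, the fluxes of $\sigma$ are exactly the elements of $h^0+Z$, and*

$$\mathcal{GS}_\Phi(\sigma)=\min_{z\in Z}\|h^0+z\|_\Phi .$$

*On a tree oriented away from $z_0$, one has $h^0(x)=\sigma(\Lambda(x))$ almost everywhere.*

See Appendix A.1 for the proof.

Thus an exact computation involves $c$ variables in addition to $k$. To eliminate them, we use a *linear flux rule*: a linear map $H$ that assigns a flux to each $\sigma$. Its *distortion* is the least $D$ such that $\|H\sigma\|_\Phi\le D\,\mathcal{GS}_\Phi(\sigma)$ for all $\sigma$.

**Theorem 3.2 (GST as a univariate problem on every graph).** *For every $N$-function $\Phi$ and every $(\mathbb G,\omega)$, there is a linear flux rule $H$ with the following property. For all probability measures $\mu,\nu$ on $\mathbb G$, the flux $h=H(\mu-\nu)$ satisfies*

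$$
\mathcal{GS}_\Phi(\mu,\nu)\le\inf_{k>0}\frac1k\Big(1+\int_{\mathbb G}\Phi(k|h|)\,d\omega\Big)\le D\,\mathcal{GS}_\Phi(\mu,\nu). \tag{5}
$$

*With an absolute constant $C$, the rule can be chosen as follows.*

*(i) If $r=0$, then $D=1$ and (5) is identity (1).*

*(ii) If $r\ge1$, then $D\le C\,R_\Phi(r)\ln(2r)$.*

*(iii) Suppose that $r\ge1$, that $\Phi(t)/t^p$ is nondecreasing, and that $\Phi(t)/t^q$ is nonincreasing, where $1\le p\le2\le q\le\infty$. The last condition is void for $q=\infty$. Then*

$$D\le C\big(r^{\frac12(1/p-1/q)}+\ln(2r)\big).$$

See Appendix A.2 for the proof. The bounds do not depend on $\omega$, and the measures may have mass inside edges.

**Corollary 3.3 (Discrete case).** *If $\mu,\nu$ are supported on $V$, then $h\in\mathbb R^E$, and the middle term of (5) is*

$$\inf_{k>0}\frac1k\Big(1+\sum_{e\in E}w_e\Phi(k|h_e|)\Big).$$

*For $r\ge1$, the flux $h$ is the average of $O(|E|\log|E|)$ electrical flows for $\mu-\nu$, with resistances independent of $\mu$ and $\nu$.*

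This is also proved in Appendix A.2.

**Preprocessing.** The construction computes $O(|E|\log|E|)$ transfer-current matrices, once for the graph. It uses values of $\Phi^{-1}$ and, in case (ii), the $O(\log 2r)$ numbers $M(2^j)$ that occur in (3). For measures on $V$, the rule is stored as an $|E|\times n$ matrix. The flux for two measures with $s$ atoms then takes $O(s|E|)$ operations.

## 4. Optimality of the Formula

Let $\mathfrak D_\Phi(n)$ be the supremum, over all $(\mathbb G,\omega)$ with at most $n$ nodes, of the infimum of the distortions of linear flux rules.

**Theorem 4.1 (Lower bound).** *For every $N$-function $\Phi$ and every $n\ge2$,*

$$\mathfrak D_\Phi(n)\ge\max\Big\{\frac{R_\Phi(n-1)}{2\log_2(2n)},\ \frac{(n-1)^{\theta_\Phi}}4\Big\}.$$

*This holds already for measures supported on nodes.*

See Appendix A.3 for the proof.

**Corollary 4.2 (Sharp exponent).** *For every $N$-function, $\mathfrak D_\Phi(n)$ is within a factor $O(\log n)$ of $R_\Phi(n-1)$, and*

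$$\mathfrak D_\Phi(n)=n^{\theta_\Phi+o(1)}.$$

*In particular, the distortion is subpolynomial if and only if $p_\Phi=q_\Phi$. For the following functions, its order is determined up to constants depending only on $\Phi$.*

| $\Phi(t)$ | $(p_\Phi,q_\Phi)$ | $\mathfrak D_\Phi(n)$ |
|---|---|---|
| $e^t-t-1$ | $(2,\infty)$ | $\Theta(n^{1/4})$ |
| $e^{t^p}-1$, $\ 1<p\le2$ | $(p,\infty)$ | $\Theta(n^{1/(2p)})$ |
| $(1+t)\ln(1+t)-t$ | $(1,2)$ | $\Theta(n^{1/4})$ |
| $t^p+t^q$, $\ 1<p\le2\le q<\infty$, $\ p<q$ | $(p,q)$ | $\Theta(n^{\frac12(1/p-1/q)})$ |

See Appendix A.4 for the proof.

**Other weights and nonlinear features.** The graphs used for Theorem 4.1 have parallel edges. For the exponential functions, the lower bound also holds on simple graphs, and it extends to formulas that do not come from a flux.

**Theorem 4.3.** *Let $\Phi(t)=e^t-t-1$ or $\Phi(t)=e^{t^2}-1$, and let $N\ge4$ be a perfect square. There is a simple graph with at most $2N+1$ nodes, equipped with its length measure, that has the following properties.*

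*(a) Every linear flux rule has distortion at least $N^{1/4}/12$.*

*(b) Let $J\ge2$, let $b_1,\dots,b_J>0$, and let $F_1,\dots,F_J$ be arbitrary real functions of a probability measure on $V$. Suppose that, for all such measures $\mu,\nu$,*

$$\mathcal{GS}_\Phi(\mu,\nu)\le\inf_{k>0}\frac1k\Big(1+\sum_{j=1}^Jb_j\Phi\big(k|F_j(\mu)-F_j(\nu)|\big)\Big)\le D\,\mathcal{GS}_\Phi(\mu,\nu).$$

*Then $D\ge c_0N^{1/4}/(\ln J)^{3/2}$, where $c_0>0$ is an absolute constant.*

See Appendix A.5 for the proof.

**Connection with oblivious routing.** An oblivious routing fixes a unit flow for each pair of nodes. Given a list of demands, it scales these flows and adds their absolute values to obtain a load vector. Its competitive ratio is the largest ratio between the norm of this load and the least norm achievable for the same demands. Our proofs extend the $\ell_p$ theory of Englert and Räcke (2009) to Orlicz norms.

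**Proposition 4.4.** *For loads measured by $\|\cdot\|_\Phi$, the best competitive ratio in the worst case over graphs with $n$ nodes is within a factor $O(\log n)$ of $R_\Phi(n-1)$.*

See Appendix A.6 for the proof.

## 5. Conclusion

The univariate formula for GST extends from trees to all finite graphs, and its optimal distortion is governed by the gap between the growth indices of $\Phi$. For a general $N$-function, our upper and lower bounds differ by a factor $O(\log^2n)$. For the functions in Corollary 4.2, they agree up to constants. The lower bounds concern formulas built from the given $\Phi$, in the worst case over edge lengths. They do not restrict iterative algorithms or formulas whose convex function changes from term to term.

## A. Detailed Proofs

### A.1. Proof for Proposition 3.1

Fix a node $z_0$ and a simple path from $z_0$ to each node. For $x$ inside an edge, follow the chosen path to the tail of that edge and then continue along the edge to $x$. Let $\chi_x(y)$ be the signed number of times this walk traverses $y$. Then $|\chi_x|\le2$, and every critic satisfies

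$$f(x)-f(z_0)=\int\chi_xf'\,d\omega.$$

As in Le et al. (2024), Fubini's theorem shows that $h^0=\int\chi_x\,\sigma(dx)$ is a flux. It is linear in $\sigma$, and it has the stated form for measures on $V$ and on trees.

A function $g\in L_\Psi$ is the derivative of a critic exactly when $(\int_eg\,d\omega)_{e\in E}$ is a vector of potential differences. This is equivalent to $\int gz\,d\omega=0$ for all $z\in Z$. The derivatives therefore form the common kernel $Y$ of a finite-dimensional space $Z$ of bounded functionals. Consequently, every linear functional that vanishes on $Y$ belongs to $Z$.

It follows that the fluxes are the elements of $h^0+Z$, and that they represent all extensions to $L_\Psi$ of the functional $g\mapsto\int gh^0\,d\omega$ on $Y$. This functional has norm $\mathcal{GS}_\Phi(\sigma)$. The Hahn–Banach theorem and (2) give the minimum formula. ∎

### A.2. Proof for Theorem 3.2 and Corollary 3.3

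Part (i) follows from Proposition 3.1 and (2). Assume that $r\ge1$, and put

$$\ell=1+2\ln(2r),\qquad \Gamma=\begin{cases}R_\Phi(r)\,\ell&\text{in case (ii)},\\ r^{\theta}+\ell,\quad\theta=\frac12\big(\frac1p-\frac1q\big),&\text{in case (iii)}.\end{cases}$$

We construct a projection of $\mathbb R^E$ onto $Z$ whose operator norm for $\|\cdot\|_\Phi$ is $O(\Gamma)$.

The averaging of electrical flows by multiplicative weights follows Goranci et al. (2024). Goranci et al. (2026) derive resistances from a probability vector in the $\ell_p$ case, and the diagonal term in (7) below is modeled on the change of density of Lewis (1978). The choice of resistances for $\Phi$ and Lemma A.2 are the new steps.

**Step 1: a localized projection of rank $r$.** Set $\Pi=I-\Pi_Z$ if $n-1\le c$, and $\Pi=\Pi_Z$ otherwise.

**Lemma A.1.** *For all positive resistances, $\Pi$ is an orthogonal projection of rank $r$, and $\||\Pi|\|_{2\to2}\le\ell$.*

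*Proof.* The rank is clear. Suppose that $U$ is an isometry whose columns have disjoint supports. Then $|UAU^\top|=|U||A||U|^\top$ has the same norm as $|A|$.

Delete the loops and merge parallel edges by adding conductances. If $A$ is the transfer-current matrix of the resulting simple graph, then $I-\Pi_Z=UAU^\top$ for such a $U$. Its nonzero entries are $U_{e\bar e}=\pm(\rho_{\bar e}/\rho_e)^{1/2}$, where $e$ is merged into $\bar e$. Thus (4) holds with loops and parallel edges, which settles the case $n-1\le c$.

In the other case, repeatedly delete leaves and merge edges in series by adding resistances. Then $\Pi_Z=U\Pi_{\bar Z}U^\top$, where $\bar Z$ is the circulation space of the reduced graph and $U_{e\bar e}=\pm(\rho_e/\rho_{\bar e})^{1/2}$. If the reduced graph has one node, then $\Pi_{\bar Z}=I$. Otherwise it has minimum degree at least three, and hence at most $2c-2$ nodes. By (4), $\||\Pi_{\bar Z}|\|_{2\to2}\le1+2\ln(2c)$. ∎

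**Step 2: the resistances.** Let $m$ be a strictly positive probability vector on $E$, and put $\varphi_e(\lambda)=\varphi(m_e\lambda/w_e)$. We choose numbers $t_e>0$ as follows.

In case (iii), set $t_e=r^{-1/4}\varphi_e(\sqrt r)$.

In case (ii), write $R=R_\Phi(r)$. Give the arc $N\to N'$ on $\mathcal N_r$ the weight $M(N/N')/R$. By (3), the product of the weights around any cycle is at most $1$. Let $v(N)$ be the largest product along a walk that starts at $N$, the empty walk included. This number is finite, and $M(N/N')\le R\,v(N)/v(N')$. Set $t_e=\min_{N\in\mathcal N_r}\varphi_e(N)/v(N)$. Since $\varphi_e(N)/\varphi_e(N')\le M(N/N')$, we obtain

$$v(N)\le\varphi_e(N)/t_e\le R\,v(N)\qquad(e\in E,\ N\in\mathcal N_r). \tag{6}$$

In both cases, use the resistances $\rho_e=m_e/t_e^2$, and define

$$P=\rho^{-1/2}\,\Pi\,\rho^{1/2},\qquad L_e=\frac{\sum_f|\Pi_{ef}|\sqrt{m_f}}{\ell\sqrt{m_e}}+\frac{\Pi_{ee}}{r\,m_e}. \tag{7}$$

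Lemma A.1 and $\operatorname{tr}\Pi=r$ give $\sum_em_eL_e\le2$.

**Lemma A.2.** *Let $x,y\in\mathbb R^E$ satisfy $\sum_ew_e\Phi(|x_e|)\le1$ and $\sum_ew_e\Psi(|y_e|)\le1$. Put $\pi_e=w_e\Phi(|x_e|)+w_e\Psi(|y_e|)$. Then*

$$\Big|\sum_fw_fy_f(Px)_f\Big|\le18\,\Gamma\Big(3+\sum_e\pi_eL_e\Big).$$

*In case (ii), the same bound holds with $|P|$ in place of $P$.*

*Proof.* Put $\lambda_e=1+\pi_e/m_e$ and $S=\sum_em_e\lambda_eL_e$. Then $\sum_em_e\lambda_e\le3$ and $S\le2+\sum_e\pi_eL_e$. It suffices to prove the bound $18\,\Gamma(1+S)$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_{e,f}|\Pi_{ef}|\sqrt{m_em_f}\,\lambda_e\le\ell S,\qquad \sum_e\lambda_e\sqrt{m_e\Pi_{ee}/r}\le\sum_em_e\lambda_e\sqrt{L_e}\le\sqrt{3S}. \tag{8}$$

The sum to be estimated equals $\langle\Pi X,Y\rangle$, where $X_e=\sqrt{m_e}\,x_e/t_e$ and $Y_e=w_ey_et_e/\sqrt{m_e}$. We have $|x_e|\le\varphi_e(\lambda_e)$. Young's inequality gives

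$$|y_e|\,\varphi_e(\lambda_e)\le\Psi(|y_e|)+m_e\lambda_e/w_e\le2m_e\lambda_e/w_e.$$

With $\xi_e=\varphi_e(\lambda_e)/t_e$, it follows that

$$|X_e|\le\sqrt{m_e}\,\xi_e,\qquad |Y_e|\le2\sqrt{m_e}\,\lambda_e/\xi_e. \tag{9}$$

*Case (ii).* Given $e$ and $f$, let $N$ be the largest power of two not exceeding $\min(\lambda_e,\lambda_f,r)$. By (6), together with the concavity and monotonicity of $\varphi$, we have $\xi_e\le(\lambda_e/N)R\,v(N)$ and $\xi_f\ge v(N)$. Hence

$$|X_eY_f|\le\frac{4R\sqrt{m_em_f}\,\lambda_e\lambda_f}{\min(\lambda_e,\lambda_f,r)}\le4R\sqrt{m_em_f}\Big(\lambda_e+\lambda_f+\frac{\lambda_e\lambda_f}r\Big).$$

Multiply by $|\Pi_{ef}|$ and sum. We apply (8), using $|\Pi_{ef}|\le\sqrt{\Pi_{ee}\Pi_{ff}}$ for the last term. Since $\ell\ge2$,

$$\sum_{e,f}|\Pi_{ef}||X_eY_f|\le4R(2\ell S+3S)\le18R\ell S.$$

This proves both assertions in case (ii).

*Case (iii).* Put $a=1/p-1/2$ and $b=1/2-1/q$. Then $a,b\in[0,1/2]$ and $a+b=2\theta$. The hypotheses on $\Phi$ give

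$$u^{1/q}\le\varphi(us)/\varphi(s)\le u^{1/p}\qquad(u\ge1).$$

Set $\kappa_e=\lambda_e/\sqrt r$. Call $e$ *low* if $\kappa_e\le1$, and *high* otherwise. Since

$$\xi_e=\sqrt{\lambda_e}\,\kappa_e^{-1/2}\,\varphi_e(\kappa_e\sqrt r)/\varphi_e(\sqrt r),$$

inequality (9) yields

$$
\begin{aligned}
|X_e|&\le\sqrt{m_e\lambda_e}\,\kappa_e^{-b},&\quad|Y_e|&\le2\sqrt{m_e\lambda_e}\,\kappa_e^{-a}&&\quad(e\text{ low}),\\
|X_e|&\le\sqrt{m_e\lambda_e}\,\kappa_e^{a},&\quad|Y_e|&\le2\sqrt{m_e\lambda_e}\,\kappa_e^{b}&&\quad(e\text{ high}).
\end{aligned}
$$

Split $X$ and $Y$ into their low and high parts.

For the two low parts, $\kappa_e\ge r^{-1/2}$ gives

$$|\langle\Pi X^{\rm lo},Y^{\rm lo}\rangle|\le\|X^{\rm lo}\|_2\|Y^{\rm lo}\|_2\le\sqrt3\,r^{b/2}\cdot2\sqrt3\,r^{a/2}=6r^\theta.$$

If $e$ is low and $f$ is high, then $\lambda_e\le\lambda_f$. As $a,b\le1/2$, both $|X_eY_f|$ and $|X_fY_e|$ are at most $2\sqrt{m_em_f}\,\lambda_f$. By (8), the two mixed terms together contribute at most $4\ell S$.

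For the high part of $X$, the coordinates with $\lambda_e\le r$ have Euclidean norm at most $\sqrt3\,r^{a/2}$. On the remaining coordinates, $\kappa_e^a\le r^{a/2}(\lambda_e/r)^{1/2}$. Column $e$ of $\Pi$ has norm $\sqrt{\Pi_{ee}}$, so the triangle inequality and (8) give

$$\|\Pi X^{\rm hi}\|_2\le r^{a/2}\Big(\sqrt3+\sum_e\lambda_e\sqrt{m_e\Pi_{ee}/r}\Big)\le\sqrt3\,r^{a/2}(1+\sqrt S).$$

In the same way, $\|\Pi Y^{\rm hi}\|_2\le2\sqrt3\,r^{b/2}(1+\sqrt S)$. Therefore

$$|\langle\Pi X^{\rm hi},Y^{\rm hi}\rangle|=|\langle\Pi X^{\rm hi},\Pi Y^{\rm hi}\rangle|\le12r^\theta(1+S).$$

The three estimates sum to at most $18(r^\theta+\ell)(1+S)$. ∎

**Step 3: averaging.** Put $W=4|E|$ and $T=\lceil W\ln|E|\rceil$. Start with $g_e=1$ for all $e$. In each of $T$ rounds, apply Step 2 with

$$m_e=\frac12\Big(\frac{g_e}{\sum_fg_f}+\frac1{|E|}\Big),$$

and then replace $g_e$ by $g_e(1+L_e/W)$.

The rows of $\Pi$ have norm at most $1$, so each term of $L_e$ in (7) is at most $1/m_e$. Thus $0\le L_e\le W$. Also $\sum_eg_eL_e\le4\sum_eg_e$, because $\sum_em_eL_e\le2$. Let $\bar L_e$ be the mean of $L_e$ over the rounds. Using $1+u\ge2^u$ on $[0,1]$, we find that the final weights satisfy

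$$2^{T\bar L_e/W}\le g_e\le\sum_fg_f\le|E|\exp(4T/W).$$

Hence $\bar L_e\le5/\ln2<8$ for every $e$.

Let $\bar P$ be the mean of the matrices $P$. The numbers $\pi_e$ in Lemma A.2 do not depend on $m$, and their sum is at most $2$. Averaging the lemma therefore gives

$$\Big|\sum_fw_fy_f(\bar Px)_f\Big|\le18\,\Gamma(3+16)=342\,\Gamma.$$

By Jensen's inequality, for a function in $\mathbb R^E$ the supremum in (2) may be restricted to $\mathbb R^E$. Thus

$$\|\bar Px\|_\Phi\le342\,\Gamma\|x\|_{L_\Phi}\le342\,\Gamma\|x\|_\Phi\qquad(x\in\mathbb R^E). \tag{10}$$

**Step 4: the flux rule.** Let $Q$ be the mean of the matrices $\rho^{-1/2}\Pi_Z\rho^{1/2}$. It maps $\mathbb R^E$ into $Z$ and fixes $Z$ pointwise. It equals either $\bar P$ or $I-\bar P$.

Let $\mathcal A$ replace a function by its $\omega$-average on each edge. By Jensen's inequality and (2), $\mathcal A$ is a contraction for $\|\cdot\|_\Phi$. Define

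$$H\sigma=h^0-Q\mathcal Ah^0.$$

This is a linear flux rule. The right side is unchanged when a circulation is added to $h^0$, so we may replace $h^0$ by a minimizer in Proposition 3.1. By (10),

$$\mathcal{GS}_\Phi(\sigma)\le\|H\sigma\|_\Phi\le(2+342\,\Gamma)\,\mathcal{GS}_\Phi(\sigma).$$

Together with (2), this proves Theorem 3.2.

If $\sigma$ is supported on $V$, then $H\sigma$ is the mean of the $T$ vectors $(I-\rho^{-1/2}\Pi_Z\rho^{1/2})h^0$. Each of them minimizes $\sum_e\rho_eh_e^2$ over $h^0+Z$, so it is the electrical flow for the resistances $\rho$. This proves Corollary 3.3. ∎

### A.3. Proof for Theorem 4.1

The construction builds on the familiar routing example of one short path in parallel with many long ones. Here the cheapest route depends on how many nodes have demand, and a linear rule cannot adapt to that number.

Put $r=n-1$. The claim is trivial for $r=1$. Let $k\ge2$, and let $N_1,\dots,N_k$ be integers in $[1,r]$, indexed cyclically. We show that

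$$\mathfrak D_\Phi(n)\ge\frac1{2k}\Big(\prod_{j=1}^kM(N_j/N_{j+1})\Big)^{1/k}. \tag{11}$$

**The graph.** Fix $R>0$ smaller than the geometric mean in (11). Choose $s_1,\dots,s_k>0$ with

$$\prod_j\frac{\varphi(s_j/N_{j+1})}{\varphi(s_j/N_j)}>R^k.$$

For $d_j>0$, put $C_j(N)=1/(d_j\,\varphi(s_j/N))$. The product of the $k$ ratios $C_j(N_j)/C_{j-1}(N_j)$ is the product just displayed. The $j$th ratio is a constant multiple of $d_{j-1}/d_j$, so the $d_j$ can be chosen to make all the ratios equal. Rational approximation and rescaling then give positive integers $d_j$ such that

$$C_j(N_j)>R\,C_{j-1}(N_j)\qquad\text{for every }j. \tag{12}$$

Take nodes $o,v_1,\dots,v_r$. For each $i$ and $j$, join $o$ to $v_i$ by a *bundle of type $j$*. It consists of $d_j$ parallel edges of length $1/(d_js_j)$, oriented toward $v_i$. Let $\omega$ be the length measure. A function with absolute value $1/d_j$ on $N$ bundles of type $j$, and zero elsewhere, has Luxemburg norm $C_j(N)$.

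**A hard input.** Let $H$ be a linear flux rule, and put $\sigma_i=\delta_{v_i}-\delta_o$. Let $\tau_{ij}(\sigma)$ be the sum of $H\sigma$ over the bundle of type $j$ at $v_i$. The flux identity gives $\sum_j\tau_{ij}(\sigma_i)=1$. Hence some $j$ satisfies $\sum_i\tau_{ij}(\sigma_i)\ge r/k$.

Put $N=N_j$, and let $I$ index the $N$ largest terms of this sum. For independent uniform signs $\varepsilon_i$ and $\sigma=\sum_{i\in I}\varepsilon_i\sigma_i$, linearity gives

$$\mathbb E\sum_{i\in I}\varepsilon_i\tau_{ij}(\sigma)=\sum_{i\in I}\tau_{ij}(\sigma_i)\ge N/k.$$

For some choice of signs, the mean of $|H\sigma|$ over these $Nd_j$ edges is therefore at least $1/(kd_j)$. By Jensen's inequality, $\|H\sigma\|_\Phi\ge C_j(N)/k$.

On the other hand, routing $\sigma$ evenly through the bundles of type $j-1$ gives $\mathcal{GS}_\Phi(\sigma)\le2C_{j-1}(N)$. By (12), the distortion exceeds $R/(2k)$. A positive multiple of $\sigma$ is a difference of probability measures on $V$. Letting $R$ increase to the geometric mean proves (11).

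**The two bounds.** A maximizing cycle in (3) has length $k\le\log_2(2n)$, so (11) gives the first bound. If $k=1$, that bound is trivial.

For the second bound, take $(N_1,N_2)=(r,1)$. Submultiplicativity gives $M(r^j)M(r^{-j})\le(M(r)M(1/r))^j$. Taking $j$th roots and letting $j\to\infty$ yields $M(r)M(1/r)\ge r^{2\theta_\Phi}$. ∎

### A.4. Proof for Corollary 4.2

The comparison with $R_\Phi(n-1)$ follows from Theorems 3.2(ii) and 4.1.

Put $\alpha=\frac12(1/p_\Phi+1/q_\Phi)$. By the definition of the indices, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$M(u)\le C_\varepsilon\,u^\alpha\max(u,1/u)^{\theta_\Phi+\varepsilon}\qquad(u>0).$$

The factors $u^\alpha$ cancel around a cycle in (3). Thus $R_\Phi(r)\le C_\varepsilon r^{\theta_\Phi+\varepsilon}$. With Theorem 4.1, this gives $\mathfrak D_\Phi(n)=n^{\theta_\Phi+o(1)}$.

Each function in the table satisfies the hypotheses of Theorem 3.2(iii) with the listed pair $(p,q)$. For the exponentials, this follows from their power series. For the third function, it follows from

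$$\Phi(t)/t^2=\int_0^1\frac{1-s}{1+st}\,ds.$$

For the last function it is immediate. Letting $s\to0$ and $s\to\infty$ in $\varphi(us)/\varphi(s)$ shows that the listed pair equals $(p_\Phi,q_\Phi)$. As $p<q$, the logarithm in Theorem 3.2(iii) is absorbed by the power, and the upper bound matches Theorem 4.1. ∎

### A.5. Proof for Theorem 4.3

Both functions satisfy

$$\Phi(t)\ge t^2/2\ \ (t\ge0),\qquad\Phi(t)\le2t^2\ \ (0\le t\le1),\qquad\Phi(t/2)\le e^{-t/2}\Phi(t)\ \ (t\ge0). \tag{13}$$

The last inequality follows from $\Phi'\ge\Phi$.

**The graph.** Write $N=K^2$, $T=\ln N$ and $d=\lceil T\sqrt K\rceil\le N$. The nodes are $o,o_1,\dots,o_d,v_1,\dots,v_N$. For all $i\le N$ and $j\le d$, include the edges $o\to v_i$, $o_j\to v_i$ and $o\to o_j$, with lengths

$$w_{ov_i}=\frac1{\Phi(2T)},\qquad w_{o_jv_i}=\frac d{2T^2K},\qquad w_{oo_j}=\frac1{d\,\Phi(K)}.$$

For $x\in\mathbb R^N$, let $\sigma_x=\sum_ix_i(\delta_{v_i}-\delta_o)$. We claim that

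$$T\,\mathcal{GS}_\Phi(\sigma_x)\le3\min\big\{\|x\|_\infty,\ \|x\|_2/\sqrt K\big\}. \tag{14}$$

For the first bound, route along the edges $ov_i$ and take $k=T/\|x\|_\infty$ in (2). The integral is at most $N\Phi(T)/\Phi(2T)\le1$.

For the second bound, route evenly through the nodes $o_j$ and take $k=T\sqrt K/\|x\|_2$. Then $k|x_i|/d\le1$, so the edges $o_jv_i$ contribute at most $1$ by (13). Also $k|\sum_ix_i|/d\le K$, so the edges $oo_j$ contribute at most $1$. This proves (14).

Now let $h$ be any flux of $\sigma_x$. Put $\alpha_i=h_{ov_i}$ and $\beta_i=\sum_jh_{o_jv_i}$, so that $\alpha_i+\beta_i=x_i$. The definition of the Luxemburg norm, (13) and the Cauchy–Schwarz inequality give

$$\|\alpha\|_\infty\le2T\|h\|_{L_\Phi},\qquad\|\beta\|_2\le2T\sqrt K\,\|h\|_{L_\Phi}. \tag{15}$$

**Part (a).** For a linear rule of distortion $D$, the vectors $\alpha(x)$ and $\beta(x)$ are linear in $x$. Let $\mathbf e_i$ denote the standard basis vectors. By (14) and (15), $|\alpha_i(\mathbf e_i)|\le6D/\sqrt K$. For a uniform sign vector $\varepsilon\in\{\pm1\}^N$, the same inequalities give

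$$\sum_i\beta_i(\mathbf e_i)=\mathbb E\langle\varepsilon,\beta(\varepsilon)\rangle\le6D\sqrt{NK}=6DN/\sqrt K.$$

Summing $\alpha_i(\mathbf e_i)+\beta_i(\mathbf e_i)=1$ over $i$ yields $N\le12DN/\sqrt K$, which proves (a).

**Part (b).** We compare dense sign vectors, single coordinates and sparse sign vectors. This kind of test comes from the study of symmetric sequences in $L_p$ (Johnson et al., 1979).

Call $x$ a *test vector* if it has exactly $K$ nonzero entries, each equal to $\pm1$. For any flux $h$ of $\sigma_x$, (15) gives

$$K\le K\|\alpha\|_\infty+\sqrt K\|\beta\|_2\le4TK\|h\|_{L_\Phi}.$$

Thus $T\,\mathcal{GS}_\Phi(\sigma_x)\ge1/4$.

The map $F=(F_1,\dots,F_J)$ is Lipschitz on a finite-dimensional simplex. By Rademacher's theorem, it is differentiable at a relative interior point. By homogeneity, its derivative $dF$ at that point satisfies the same two inequalities as $F$. Put $Ux=T\,dF(\sigma_x)$, and let $\|\cdot\|$ be the Luxemburg norm on $\mathbb R^J$ with weights $b_j$. Then

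$$\|Ux\|\le3D\min\{\|x\|_\infty,\|x\|_2/\sqrt K\}\ \text{ for all }x,\qquad\|Ux\|\ge\tfrac18\ \text{ for test vectors}. \tag{16}$$

Put $T_0=2\ln(2J)\ge2$ and $T_j=\varphi(1/b_j)$ for $1\le j\le J$. Define

$$|y|_2=\Big(\sum_jb_jy_j^2\Big)^{1/2},\qquad|y|_\infty=\max_j|y_j|/T_j.$$

Then $|y|_2\le\sqrt2\,\|y\|$ and $|y|_\infty\le\|y\|$. In the other direction,

$$\|y\|\le\max\{2|y|_2,\ T_0|y|_\infty\}. \tag{17}$$

To check (17), suppose that its right side is $1$. If $T_j\le T_0$, then $|y_j|\le1$, so these coordinates contribute at most $2|y|_2^2\le1/2$ to $\sum_jb_j\Phi(|y_j|)$. If $T_j>T_0$, then $|y_j|\le T_j/2$, so by (13) coordinate $j$ contributes at most $e^{-T_j/2}\le1/(2J)$. The total is at most $1$, as required.

Let $x$ be a uniformly random test vector, and let $\varepsilon$ be a uniform sign vector. By (16),

$$\mathbb E|Ux|_2^2=\frac KN\sum_i|U\mathbf e_i|_2^2=\frac1K\,\mathbb E|U\varepsilon|_2^2\le\frac{18D^2}K.$$

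Also by (16), each functional $x\mapsto(Ux)_j/T_j$ has Euclidean norm at most $3D/\sqrt K$. Condition on the support of $x$. The standard maximal inequality for $J$ Rademacher sums gives

$$\mathbb E|Ux|_\infty\le\frac{3D}{\sqrt K}\sqrt{2\ln(2J)}=3D\sqrt{T_0/K}.$$

Combining these bounds with (16) and (17), we obtain

$$\frac18\le\mathbb E\|Ux\|\le\frac D{\sqrt K}\big(2\sqrt{18}+3T_0^{3/2}\big).$$

Since $\sqrt K=N^{1/4}$, this proves (b). ∎

### A.6. Proof for Proposition 4.4

On a tree, routing along the unique paths has ratio $1$. Otherwise, route from $u$ to $v$ by $H(\delta_v-\delta_u)$, where $H$ is the rule of Theorem 3.2(ii).

Let $x^{(i)}$ be any flow for the $i$th demand. Our flow for that demand is $(I-Q)x^{(i)}$. Let $B$ be the mean of the matrices $|P|$ from Step 3 of Appendix A.2. Since $|I-Q|\le I+B$ entrywise, our load is at most $(I+B)\sum_i|x^{(i)}|$. The last assertion of Lemma A.2 shows that (10) also holds for $B$. This gives the ratio $O(R_\Phi(n-1)\log n)$.

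For the lower bound, use the graph of Appendix A.3. The unit flows from $o$ to the nodes $v_i$ determine a linear flux rule $H$ for measures on $V$. Choose $j$, $I$ and $\sigma$ as in that proof. Unit demands from $o$ to $v_i$, for $i\in I$, produce a load that dominates $|H\sigma|$. Its norm is therefore at least $C_j(N_j)/k$. The same demands can be routed with norm at most $2C_{j-1}(N_j)$. Hence the bound (11), and with it the bounds of Theorem 4.1, also hold for the competitive ratio. ∎
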